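# The Optimal Average Cost of Two-Controller LQG Control with Asymmetric Information Sharing Is Undecidable

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study linear quadratic Gaussian (LQG) control with two controllers, where controller 2 (C2) passes its measurements to controller 1 (C1) and receives nothing back. Liang, Qi, Zhang and Xie proposed solving this problem through the steady state of coupled forward and backward Riccati equations. We prove that no algorithm decides whether the optimal average cost is at most a given rational number. This holds over all measurable strategies, and over linear ones, for stable time-invariant plants of unrestricted dimension. The proof constructs plants whose cost reaches an explicit lower bound exactly when a prescribed quadratic recursion has an infinite orbit. It also gives a plant with a globally optimal linear controller for which no linear controller with convergent or asymptotically periodic gains is optimal. Deciding the best steady-state linear cost is NP-hard. For a finite horizon and time-varying matrices, approximating the optimal cost over all measurable strategies to inverse polynomial relative accuracy is NP-hard.

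## I. Introduction

In a networked control system, the links between sensors and controllers determine who knows what. If one controller receives every measurement, the LQG problem is solved by two independent Riccati equations. With several controllers, linear strategies remain optimal under partial nestedness [2], and the corresponding two-controller problem has an efficient solution [3].

Without partial nestedness, one controller can signal to another through the plant, and nonlinear strategies may be better [4]. The parameters for which linear strategies are optimal in Witsenhausen's scalar example were determined only recently [5]. For scalar infinite-horizon plants, constant-factor approximations are known [6].

Liang, Qi, Zhang and Xie [1] consider one of the simplest patterns of this kind. There are two controllers, both have perfect recall, and one knows everything that the other knows. They derive linear controllers whose estimation gain obeys a forward Riccati equation and whose control gain obeys a backward one. The two equations are coupled, so they assume convergence and iterate to a steady state. A related nonconvex design problem appears in [7]. Since the input of C1 changes the information of C2, the costate equations of [1] do not certify global optimality. Two questions remain: whether some finite system of equations gives the optimum, and whether a steady-state controller suffices when a linear controller is optimal.

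Known hardness results do not answer these questions. The results of [8], [9] concern a discrete Witsenhausen problem in which the probability distributions encode the instance. Undecidability is known for partially observed Markov decision processes [10] and for switched linear systems [11]. In an LQG problem the noises are Gaussian and the dynamics are fixed and linear. To our knowledge, no hardness result was available for two-controller LQG control over all measurable strategies.

In this paper we answer both questions in the negative. The contributions are the following.

(i) We construct stable time-invariant plants on which the gains of globally optimal linear controllers follow prescribed algebraic dynamics (Theorem 1 and Lemma 3). In one example, these gains can neither converge nor become periodic.

(ii) We prove that exact comparison of the optimal average cost with a rational number is undecidable. For steady-state linear controllers it is NP-hard (Theorem 2).

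(iii) We prove that the finite-horizon problem with time-varying matrices has no fully polynomial approximation scheme unless P = NP (Theorem 3).

The proofs draw on several earlier ideas. The lower bound is the matching of a Gaussian source to a Gaussian channel [12], [13], which was used for team problems in [14]. The analysis of near equality uses the Hermite expansion behind Gebelein's inequality [15]. Hooper's theorem [16] and the affine encoding of a Turing machine were applied to piecewise affine systems in [17]. Orthogonality constraints encode combinatorial problems in [18]. Our additions are the use of delays to impose such constraints on a matched code, and a proof that nonlinear strategies cannot evade them.

*Notation:* A prime denotes transposition, $|\cdot|$ the Euclidean norm and $\|\cdot\|$ the operator norm. We write $a\wedge b=\min(a,b)$ and $w_{\le k}=(w_0,\dots,w_k)$. Convergence in law is denoted by $\Rightarrow$.

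## II. Problem Formulation and Preliminaries

The system is that of [1]:
$$
\begin{aligned}
x_{k+1}&=Ax_k+B^1u_k^1+B^2u_k^2+\omega_k,\\
y_k^1&=H^1x_k+v_k^1,\qquad y_k^2=H^2x_k+v_k^2 .
\end{aligned}\tag{1}
$$
The initial state and the noises are independent, Gaussian and of zero mean. The noise covariances are $Q_\omega,Q_{v^1},Q_{v^2}$. A *strategy* makes $u_k^1$ a Borel function of $(y^1_{\le k},y^2_{\le k})$ and $u_k^2$ a Borel function of $y^2_{\le k}$. In particular, C1 can reconstruct the inputs of C2. The costs are
$$
J_N=\mathbb E\Big\{\sum_{k=0}^N\big[x_k'Qx_k+u_k^{1\prime}R^1u_k^1+u_k^{2\prime}R^2u_k^2\big]+x_{N+1}'\Theta x_{N+1}\Big\}
\tag{2}
$$
and $J=\limsup_{N\to\infty}J_N/(N+1)$, with positive semi-definite weights.

**Problem 1.** Given a horizon $N$ and rational matrices for each time $k\le N$, find the infimum $J_N^*$ of $J_N$.

**Problem 2.** Given rational time-invariant matrices and a rational number $c$, decide whether the infimum $J^*$ of $J$ is at most $c$.

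A plant is *regular* if $R^1,R^2,Q_{v^1},Q_{v^2}$ are positive definite. All plants constructed below are regular.

A linear strategy has *asymptotic period* $\tau$ if, for every lag $j$, the coefficient of $y^1_{k-j}$ in $u_k^1$ converges as $k\to\infty$ along each residue class modulo $\tau$. Let $J^{(\tau)}$ be the infimum of $J$ over these strategies.

**Remark 1.** A controller of the form proposed in [1] has asymptotic period 1 whenever its control and estimation gains converge. Its cost is then at least $J^{(1)}$, whichever equations produce the gains.

We use the chain rule for relative entropy, the data processing inequality and Pinsker's inequality [19], together with the following two results.

*Mehler's formula.* Let $W,\bar W$ be jointly Gaussian standard vectors with cross-covariance $\rho I$. If $F^{(j)}$ is the Hermite component of degree $j$ of a square integrable function $F$, then
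$$\mathbb E[F(W)F(\bar W)]=\sum_{j\ge0}\rho^j\|F^{(j)}\|_2^2.$$

*Hooper's theorem* [16]. No algorithm decides whether a given Turing machine has a configuration from which it runs forever. The configuration may have any state and infinitely many nonblank cells.

## III. Optimal Control Design

We first describe the constraints that the optimal gains will have to satisfy.

An *orthogonality system* consists of integers $1\le\nu\le n$ and $L\ge2$, and rational $n\times n$ matrices $M_1,\dots,M_{L-1}$. A *solution* is a sequence $(G_k)_{k\in\mathbb Z}$ of $\nu$-dimensional subspaces of $\mathbb R^n$ such that
$$
\gamma'M_j\tilde\gamma=0\qquad\text{for all }\gamma\in G_k,\ \tilde\gamma\in G_{k+j},\ 1\le j<L,\ k\in\mathbb Z.
\tag{3}
$$

Put $p=Ln$ and $\mathcal X=\ell^2(\mathbb Z;\mathbb R^p)$. Split $\mathbb R^p$ into $L$ *tracks* of dimension $n$, numbered $0,\dots,L-1$. For $\gamma\in\mathbb R^n$, let $b_k(\gamma)\in\mathcal X$ have

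- the entry $\gamma$ in every track at time $k$;
- the entry $M_j\gamma$ in track $j$ at time $k-j$, for $1\le j<L$;
- zero entries elsewhere.

Let $\mathcal R_k$ be the space of sequences that vanish after time $k$, and define
$$
\mathcal E_k=b_k(\mathbb R^n),\qquad
\mathcal Z_k=\{g\in\mathcal R_{k+L}:\ g\perp\mathcal E_j\text{ for all }j>k\}.
$$
Let $\Pi_k$ be the orthogonal projection onto $\mathcal Z_k\ominus\mathcal Z_{k-1}$, and let $I_k=\{k-L+1,\dots,k+L\}$.

**Lemma 1.**

(a) $\langle b_k(\gamma),b_{k+j}(\tilde\gamma)\rangle$ equals $\gamma'M_j\tilde\gamma$ for $1\le j<L$, and equals zero for $j\ge L$.

(b) $\mathcal R_{k-L}\subset\mathcal Z_{k-1}\subset\mathcal Z_k\subset\mathcal R_{k+L}$. Each $\Pi_k$ acts on the times in $I_k$ by the same rational matrix $\Pi$. Moreover, $\sum_k\Pi_k=I$ and $\operatorname{tr}\Pi=p$.

(c) $\mathcal R_k\cap\mathcal Z_{k-1}^\perp=\mathcal E_k$.

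*Proof.* In (a), the two supports can meet only in track $j$ at time $k$.

The inclusions in (b) hold because $\mathcal E_j$ is supported in $(j-L,j]$. They give the support of $\Pi_k$ and the identity $\sum_k\Pi_k=I$. The construction is rational and shift invariant. Taking the trace of the time-zero block of this identity gives $\operatorname{tr}\Pi=p$.

In (c), the inclusion $\supset$ is clear. An element $g$ of the left side is the restriction to times $\le k+L-1$ of a finite sum $\sum_{j\ge k}b_j(\gamma_j)$. Since $g$ vanishes after time $k$, track 0 shows that $\gamma_j=0$ for $k<j<k+L$. The terms with $j\ge k+L$ vanish up to time $k$. Hence $g=b_k(\gamma_k)$. ∎

We now define the plant. Let $\xi_k\sim N(0,2I_p)$ be independent for $k\ge0$. Split $u_k^1=(a_k,f_k)\in\mathbb R^\nu\times\mathbb R^{p-\nu}$ into a *slow* part $a_k$ and a *fast* part $f_k$. Signals at negative times are zero. Set
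$$
\begin{aligned}
y_k^1&=\xi_k+v_k^1,& Q_{v^1}&=2I,\\
y_k^2&=(a_{k-4L},\,f_{k-2L})+v_k^2,& Q_{v^2}&=I,\\
\varepsilon_{k+1}&=2\Pi\,\xi_{I_{k-4L}}-u_k^2,& \varepsilon_0&=0.
\end{aligned}\tag{4}
$$
The state consists of $\xi_k,\dots,\xi_{k-5L+1}$, the inputs $u^1_{k-1},\dots,u^1_{k-4L}$, and $\varepsilon_k$. Choose
$$
x_k'Qx_k=\tfrac12|\varepsilon_k|^2,\qquad \Theta=Q,\qquad R^1=\tfrac14I,\qquad R^2=\tfrac12I.
\tag{5}
$$
This is a regular time-invariant plant with nilpotent $A$. It can be computed from the orthogonality system in polynomial time.

**Lemma 2.** Put $w_k=y_k^1/2$, $z_k=\Pi w_{I_k}$ and $\hat z_k=u^2_{k+4L}$. The vectors $w_k$, $k\ge0$, are independent standard Gaussians, and every strategy satisfies
$$
J=3p+\limsup_{N\to\infty}\frac1{N+1}\sum_{k=0}^N\mathbb E\Big[\tfrac14|u_k^1|^2+|z_{k-4L}-\hat z_{k-4L}|^2\Big].
\tag{6}
$$

*Proof.* The residuals $\xi_k-w_k$, $k\ge0$, are standard Gaussian and independent of all measurements. With $\zeta=\Pi\xi_{I_{k-4L}}$,
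$$
\tfrac12|u_k^2|^2+\tfrac12|\varepsilon_{k+1}|^2=|u_k^2-\zeta|^2+|\zeta|^2.
$$
For $k\ge5L$, its expectation is $\mathbb E|u_k^2-z_{k-4L}|^2+p+2p$. ∎

Thus C1 must convey $p$ Gaussian variables per step over $p$ noisy channels. The slow input $a_k$ can depend only on $w_{\le k}$. It also arrives too late to help with the components of $w$ in $\mathcal Z_{k-1}$. By Lemma 1(c), these two restrictions leave exactly the directions in $\mathcal E_k$. The next theorem makes this reasoning valid for all strategies.

**Theorem 1.** Consider the plant (4)–(5), and put $c=15p/4$.

(i) Every strategy has $J\ge c$.

(ii) $J^*=c$ if and only if (3) has a solution. For every solution, the cost $c$ is attained by a linear strategy with finite memory in which C1 ignores $y^2$ and
$$
a_k=\Gamma_kw,
\tag{7}
$$
where the rows of $\Gamma_k$ are an orthonormal basis of $b_k(G_k)$.

(iii) $J^{(\tau)}=c$ if and only if (3) has a solution of period $\tau$. The strategy in (ii) can then be chosen with period $\tau$.

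*Proof.* See Appendix A. ∎

Next we show how much an orthogonality system can express. A *quadratic recursion* is a finite list of rational $d\times d$ matrices $\Phi_i,\Psi_i$, with $d\ge2$. An *orbit* is an infinite sequence of unit vectors $\theta_0,\theta_1,\dots$ such that
$$
\theta_k'\Phi_i\theta_k=0,\qquad \theta_k'\Psi_i\theta_{k+1}=0\qquad\text{for all }i,k.
\tag{8}
$$
It has period $\tau$ if $\theta_{k+\tau}=\pm\theta_k$ for all $k$.

**Lemma 3.** From a quadratic recursion one can compute in polynomial time an orthogonality system that has a solution if and only if the recursion has an orbit. The same equivalence holds for each period $\tau$.

*Proof.* We first write constraints on subspaces $U_i(k)\subset\mathbb R^d$, indexed by nodes $i$ and by $k\in\mathbb Z$. Write $U\perp_C\tilde U$ if $\gamma'C\tilde\gamma=0$ on $U\times\tilde U$.

Introduce disjoint pairs $i<j$ of *primal* nodes as follows.

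- For each matrix $\Phi$ in (8), take one pair with $U_i(k)\perp_\Phi U_j(k)$.
- For each matrix $\Psi$ in (8), take one pair with $U_i(k)\perp_\Psi U_j(k+1)$.
- For each $S$ in the standard basis of skew-symmetric matrices, take $d$ pairs with $U_i(k)\perp_SU_j(k)$.

Let $n_1$ be the number of primal nodes. Add $n_1-1$ *dual* nodes, numbered after the primal ones. Require $U_i(k)\perp U_j(k)$ for every primal $i$ and dual $j$. Put $n_0=2n_1-1$ and $\nu=(n_1-1)d+1$.

We claim that these constraints imply
$$\sigma(k):=\sum_{i=1}^{n_0}\dim U_i(k)\le\nu,$$
with equality only if all primal subspaces at $k$ are the same line. Let $U$ be the sum of these primal subspaces. The dual subspaces lie in $U^\perp$, so
$$
\sigma(k)\le(n_1-1)d+\dim U-\sum_{i\text{ primal}}\big(\dim U-\dim U_i(k)\big).
\tag{9}
$$
If $\dim U\le1$, the claim follows at once. If $\dim U\ge2$, some skew form $S$ in the basis does not vanish on $U\times U$. Each of its $d$ pairs then contains a proper subspace of $U$. The last sum in (9) is therefore at least $d$, and $\sigma(k)<\nu$.

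We now put the constraints in the form (3). Let $s_i=2(i+n_0i^2)$. The differences $s_j-s_i$, $i<j$, are even and distinct. Indeed, half the difference determines $j-i$ by reduction modulo $n_0$, and then determines $j+i$.

Give a constraint $U_i(k)\perp_CU_j(k+\delta)$, where $\delta\in\{0,1\}$, the lag $\ell=s_j-s_i+\delta$. Different constraints receive different positive lags. Put $n=n_0d$, and let $M_\ell$ have the single nonzero block $C$ in position $(i,j)$. Let $L-1$ be the largest lag, and set the remaining matrices to zero. If $\operatorname{pr}_i$ is the projection onto the $i$th block of $\mathbb R^n$, then (3) says exactly that the subspaces
$$U_i(k)=\operatorname{pr}_iG_{k+s_i}$$
satisfy all the constraints.

Suppose an orbit exists. Shifting and compactness give a two-sided orbit, and a periodic orbit extends periodically. Take $U_i(k)=\mathbb R\theta_k$ at primal nodes and $U_i(k)=\theta_k^\perp$ at dual nodes. Then $G_t=\bigoplus_iU_i(t-s_i)$ has dimension $\nu$ and solves (3).

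Conversely, a solution satisfies $\sum_i\dim\operatorname{pr}_iG_t\ge\nu$ for every $t$. Hence
$$\sum_{|k|\le K}\sigma(k)\ge(2K+1)\nu-O(1)\qquad(K\to\infty).$$
It follows that $\sigma(k)=\nu$ for all but finitely many $k$, and for all $k$ if the solution is periodic. The common primal lines give an orbit. Both directions preserve periods. ∎

**Lemma 4.** No algorithm decides whether a quadratic recursion has an orbit.

*Proof.* Take a Turing machine with integer states and alphabet $\{0,\dots,b-1\}$. The maps $\lambda_\sigma(x)=(x+2\sigma)/(2b)$ send $[0,1]$ injectively onto disjoint subintervals.

Consider tuples $\kappa=(q,\sigma,\alpha,\beta)$ consisting of a state, a scanned symbol and two numbers in $[0,1]$. Suppose the instruction for $(q,\sigma)$ writes $\sigma^*$, enters $q^+$ and moves right. We then allow a transition to any $\kappa^+=(q^+,\sigma^+,\alpha^+,\beta^+)$ with
$$
\alpha^+=\lambda_{\sigma^*}(\alpha),\qquad \beta=\lambda_{\sigma^+}(\beta^+).
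$$
For a left move, exchange $\alpha$ and $\beta$. Halting pairs $(q,\sigma)$ have no transition.

An infinite run gives an infinite sequence of transitions: encode each half-tape $\sigma_1,\sigma_2,\dots$ as $\sum_i2\sigma_i(2b)^{-i}$.

Conversely, consider an infinite sequence of transitions. By induction, $\alpha$ lies in the range of $\lambda_{\sigma_1}\circ\dots\circ\lambda_{\sigma_j}$, where $\sigma_1,\dots,\sigma_j$ are the symbols last written in the visited cells to the left of the head, nearest first. The same holds for $\beta$ on the right. Because the ranges are disjoint, a return to a visited cell reads the symbol last written there. Filling each cell with the symbol read on its first visit gives a configuration that runs forever.

It remains to write the transitions in the form (8). The allowed pairs $(\kappa,\kappa^+)$ fall into finitely many cases, each given by affine equations and the bounds $[0,1]$. Introduce selectors with $\chi_i^2=\chi_i$ and $\sum_i\chi_i=1$, and multiply the equations of case $i$ by $\chi_i$. Express each bound by an equation $\alpha(1-\alpha)=r^2$ with a new variable $r$.

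All variables are now bounded. After adding one more, we may require their vector $x$ to satisfy $|x|^2=C$ for a large integer $C$. Homogenize all equations to degree two in $\theta=(h,x)$. The equation $|x|^2=Ch^2$ excludes $h=0$. Finally, link consecutive steps by the bilinear equations $\kappa_k^+h_{k+1}=h_k\kappa_{k+1}$. Hooper's theorem completes the proof. ∎

We can now state the main result.

**Theorem 2.** Consider regular time-invariant plants with rational data and nilpotent $A$, whose dimensions are part of the input.

(i) Problem 2 is undecidable. It remains undecidable if strategies must be linear, with time-varying gains allowed. In both cases it also remains undecidable if C2 shares nothing with C1.

(ii) Deciding whether $J^{(1)}\le c$ is NP-hard.

*Proof.* Combine Lemmas 3 and 4 with Theorem 1. If an orbit exists, a linear strategy without sharing attains $c$. If none exists, the infimum over all strategies exceeds $c$. This proves (i).

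For (ii), take integers $r_1,\dots,r_d$. Impose $\theta(i)^2=\theta(1)^2$ for all $i$ and $(\sum_ir_i\theta(i))^2=0$, with no matrices $\Psi$. A constant orbit exists exactly when the integers can be partitioned into two sets of equal sum. Apply Lemma 3 and Theorem 1(iii). ∎

**Remark 2.** The first-order theory of the real numbers is decidable [20]. Hence no algorithm can turn the plant data into a finite system of polynomial equations and inequalities with rational coefficients that defines $J^*$. This rules out any effective general solution by coupled algebraic Riccati equations or matrix inequalities. Theorem 2 concerns exact comparison and does not rule out approximation.

For Problem 1 we obtain a hardness result that also covers approximation.

**Theorem 3.** For regular time-varying plants with rational data and state dimension $m$, it is NP-hard to approximate $J_N^*$ within a factor $1+m^{-50}$. The same holds for the best linear cost, and in both cases also without sharing.

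*Proof.* See Appendix B. ∎

## IV. Numerical Example

Take $n=2$, $\nu=1$, $L=2$ and
$$
M_1=\frac15\begin{bmatrix}3&-4\\4&3\end{bmatrix}.
$$
The plant (4)–(5) has $p=4$ and 88 states. With zero inputs its average cost is 16.

Equation (3) says that the line $G_{k+1}$ is $G_k$ rotated by $\alpha=\arccos(4/5)$. One solution is spanned by $\gamma_k=(\cos k\alpha,\sin k\alpha)'$:
$$
\gamma_0=\begin{bmatrix}1\\0\end{bmatrix},\quad
\gamma_1=\begin{bmatrix}0.8\\0.6\end{bmatrix},\quad
\gamma_2=\begin{bmatrix}0.28\\0.96\end{bmatrix},\quad
\gamma_3=\begin{bmatrix}-0.352\\0.936\end{bmatrix},\ \dots
$$
By Theorem 1, the optimal cost over all measurable strategies is $J^*=15$. Writing $w_k^{(0)},w_k^{(1)}$ for the two tracks, an optimal slow input is
$$
a_k=\tfrac1{\sqrt3}\big[\gamma_k'(w_k^{(0)}+w_k^{(1)})+(M_1\gamma_k)'w_{k-1}^{(1)}\big].
$$

The number $2\cos\alpha=8/5$ is not an algebraic integer, so $\alpha/\pi$ is irrational. No solution is periodic, and therefore $J^{(\tau)}>15$ for every $\tau$. On this plant a linear controller is globally optimal, yet every steady-state Riccati design is strictly suboptimal.

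## V. Conclusion

We have studied the two-controller LQG problem with one-way sharing posed in [1]. Its optimal average cost cannot in general be compared exactly with a rational number, even for stable regular plants. Optimal linear gains need not settle to a steady state, and the time-varying finite-horizon problem is NP-hard to approximate to inverse polynomial accuracy. The hardness constructions use unbounded dimension. They leave open decidability in a fixed dimension and the complexity of approximation within a fixed factor.

## Appendix A: Proof of Theorem 1

### A. The optimal strategy

Let $(G_k)$ solve (3). By Lemma 1(a), the spaces $\mathcal G_k=b_k(G_k)$ are mutually orthogonal. Put $\mu=p-\nu\ge\nu$ and
$$
\mathcal V_t=\{g\in\mathcal R_t:\ g\perp\mathcal G_k\text{ for all }k>t\},\qquad
\mathcal F_t=\mathcal V_t\ominus(\mathcal V_{t-1}\oplus\mathcal G_t).
$$
Since $\mathcal R_{t-L}\subset\mathcal V_{t-1}$, the space $\mathcal F_t$ is supported in $(t-L,t]$, and $\mathcal X=\bigoplus_t(\mathcal F_t\oplus\mathcal G_t)$. The codimension $r_t$ of $\mathcal V_t$ in $\mathcal R_t$ lies between $0$ and $\nu L$. Also $\dim\mathcal F_t=\mu+r_{t-1}-r_t$.

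Choose orthonormal bases of all these spaces. Assign the basis of $\mathcal G_k$ to the slow inputs at time $k$. Number the basis of $\mathcal F_t$ by the integers in $(\mu(t-1)-r_{t-1},\,\mu t-r_t]$, and assign vector $i$ to a fast input at time $\lceil i/\mu\rceil+L$. This time lies in $[t,t+L]$, and exactly $\mu$ vectors are assigned to each time.

The input assigned to $g$ is $\langle g,w\rangle$, which C1 knows at that time. Let $y_g$ be the corresponding component of $y^2$. Let C2 use
$$\hat z_k=\tfrac12\sum_gy_g\,\Pi_kg.$$
This rule is causal. Indeed, $\mathcal Z_k$ lies in the sum of the $\mathcal G_j$ with $j\le k$ and the $\mathcal F_t$ with $t\le k+L$. All their outputs arrive by time $k+4L$.

After an initial transient, each input has variance 1. The errors $\langle g,w\rangle-y_g/2$ are uncorrelated and have variance $1/2$. By (6), $J=3p+p/4+p/2=c$. For a periodic solution, choose the bases periodically.

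### B. The lower bound

Fix a strategy with finite cost and write $y_k=y_k^2$. Regard $\hat z_j$ as a sequence supported in $I_j$, and put
$$
\hat w=\sum_{j\ge-L}\Pi_j\hat z_j,\qquad e=w-\hat w.
$$
Then $\hat w_k$ is a function of $y_{<k+5L}$. Orthogonality of the projections gives
$$
\sum_{k=0}^N|e_k|^2\le\sum_{j=-L}^{N+L}|z_j-\hat z_j|^2.
\tag{10}
$$

Put $N'=N+5L$. Define a *reference law* under which all $e_k\sim N(0,I/2)$ and $y_k\sim N(0,2I)$ are independent. Let $D_N$ be the relative entropy of the law of $(e_{\le N},y_{\le N'})$ with respect to it.

The density of $(w_{\le N'},y_{\le N'})$ is the product of the standard Gaussian densities of the $w_k$ and $v_k^2$. Replacing $w_{\le N}$ by $e_{\le N}$ preserves Lebesgue measure. Give $w_{N+1},\dots,w_{N'}$ a standard Gaussian reference law, compute the relative entropy, and then discard these variables. This yields
$$
0\le D_N\le\sum_{k=0}^N\Big(\mathbb E|e_k|^2-\frac p2\Big)+\sum_{k=0}^{N'}\Big(\frac14\mathbb E|y_k|^2-\frac p2\Big)+\frac{5Lp}2\ln2.
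$$
Here $\mathbb E|y_k|^2=p+\mathbb E|a_{k-4L}|^2+\mathbb E|f_{k-2L}|^2$. By (6) and (10),
$$
0\le\limsup_{N\to\infty}D_N/N\le J-c.
\tag{11}
$$
This proves (i).

### C. Near equality forces linearity

**Lemma 5.** For each $i\ge1$, let $W,V$ be independent standard Gaussian vectors whose dimensions do not depend on $i$. Let $U_i$ be a Borel function of $W$, put $Y_i=U_i+V$, and let $\hat W_i$ be a random vector of the same dimension as $W$. Let $\tilde e\sim N(0,I/2)$ be independent of these. Suppose that

(a) $Y_i\Rightarrow N(0,2I)$;

(b) the total variation distance between the laws of $(\hat W_i,Y_i,W-\hat W_i)$ and $(\hat W_i,Y_i,\tilde e)$ tends to zero.

Then there is a matrix $O$ with $OO'=I$ such that $U_i-OW\to0$ in probability along a subsequence.

*Proof.* Dividing characteristic functions gives $U_i\Rightarrow N(0,I)$ and $\hat W_i\Rightarrow N(0,I/2)$. Let $\bar e$ be an independent copy of $\tilde e$. The density of $(\hat W_i+\tilde e,\hat W_i+\bar e)$ converges pointwise to that of two standard Gaussian vectors with cross-covariance $I/2$. By Scheffé's lemma, it converges in total variation.

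Fix one coordinate $u_i$ of $U_i$ and the corresponding coordinate $y_i$ of $Y_i$. Let $\psi$ truncate to $[-T,T]$, and write $F_i(W)=\psi(u_i)$. Then
$$
\mathbb EF_i\to0,\qquad \limsup_i\|F_i\|_2\le1,\qquad \mathbb E[F_i(W)\psi(y_i)]\to\rho_T,
$$
where $\rho_T\to1$ as $T\to\infty$.

Use (b) to replace $W$ by $\hat W_i+\tilde e$. Average over $\tilde e$, and apply the Cauchy–Schwarz inequality and Mehler's formula:
$$
\begin{aligned}
\rho_T^2&\le2\,\mathbb E[F_i(\hat W_i+\tilde e)F_i(\hat W_i+\bar e)]+o(1)\\
&=2\sum_j2^{-j}\|F_i^{(j)}\|_2^2+o(1)\\
&\le1-\tfrac12\|F_i-F_i^{(1)}\|_2^2+o(1).
\end{aligned}
$$
Let $T$ tend to infinity slowly with $i$. Since $(u_i)$ is tight, we obtain bounded vectors $g_i$ such that $u_i-g_i'W\to0$ in probability. Pass to a subsequence on which these vectors converge for every coordinate, and take the limits as the rows of $O$. Then $OW\sim N(0,I)$, so $OO'=I$. ∎

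We apply the lemma on a window. For $k\ge L$, put
$$
X_k=(w_{\le k-L},y_{\le k+L}),\quad W=w_{I_k},\quad \hat W=\hat w_{I_k},\quad U=(a_k,\dots,a_{k+L-1}).
$$
Let $Y=U+V$ consist of the slow components of $y_{k+4L},\dots,y_{k+5L-1}$.

Both channel delays are at least $2L$. Hence $X_k$ is a function of $w_{\le k-L}$ and $v^2_{\le k+L}$. Given $X_k$, the later $w$'s and $V$ are therefore independent standard Gaussians, and $U$ is a function of $W$. This is how the feedback from C2 to C1 is handled.

Let $S$ be the projection onto $\mathcal Z_{k-1}\ominus\mathcal R_{k-L}$, which is supported in $I_k$. The vector $S\hat W$ involves only the $\hat z_j$ with $j<k$, so it is a function of $y_{<k+4L}$.

Write $D(\,\cdot\mid Z)$ for the expected relative entropy of a conditional law given $Z$ with respect to the reference law. The chain rule, applied in two different orders, gives
$$
\sum_{t\le N'}D(y_t\mid y_{<t},e_{\le t-5L})\le D_N,\qquad
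\sum_{t\le N}D(e_t\mid y_{\le N'},e_{<t})\le D_N.
$$
The pair $(X_k,S\hat W)$ is a function of $(y_{<k+4L},e_{\le k-L})$. For $k\le N-L$, the triple $(X_k,\hat W,Y)$ is a function of $(y_{\le N'},e_{\le k-L})$. Coarser conditioning can only decrease $D$. Each term above is used in at most $L$ or $2L$ windows, respectively, so
$$
\sum_{k=L}^{N-L}\Big[D(Y\mid X_k,S\hat W)+D(e_{I_k}\mid X_k,\hat W,Y)\Big]\le3LD_N.
\tag{12}
$$
Let $\delta_k(x)$ be the bracket in (12) computed conditionally on $X_k=x$. Let $\mathcal O_k$ be the compact set of matrices with $L\nu$ orthonormal rows supported in $I_k$, of which the first $\nu$ lie in $\mathcal E_k$.

*Claim.* For every $\eta\in(0,1)$ there is $\delta>0$, independent of the strategy and of $k$, such that for almost every $x$ with $\delta_k(x)\le\delta$, some $O\in\mathcal O_k$ satisfies
$$
\mathbb E[\,1\wedge|U-OW|\mid X_k=x]\le\eta.
\tag{13}
$$

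Suppose not, and take counterexamples with $\delta_k(x)\to0$, shifted to a common window. By Pinsker's inequality, their conditional laws satisfy the hypotheses of Lemma 5. Let $O$ be the resulting matrix.

The input $a_k$ is conditionally independent of $w_{>k}$, so the first $\nu$ rows of $O$ lie in $\mathcal R_k$. Pinsker's inequality also shows that the law of $(SW,Y)=(S\hat W+Se_{I_k},Y)$ approaches a product law in total variation. In the limit, $SW$ is independent of $OW+V$, so $OS=0$. The rows of $O$ are also orthogonal to $\mathcal R_{k-L}$, and hence to $\mathcal Z_{k-1}$. By Lemma 1(c), $O\in\mathcal O_k$. This contradiction proves the claim.

### D. Extracting a solution

Suppose $J^*=c$, and take a sequence of strategies whose costs tend to $c$. For random vectors or matrices $Z_k$, write $Z_k\approx0$ if
$$\limsup_{N\to\infty}\frac1N\sum_{k=L}^N\mathbb E[1\wedge\|Z_k\|]$$
tends to zero along this sequence.

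By (11), (12) and the claim, $\mathcal O_k$ is nonempty. Choose $O_k=O_k(X_k)\in\mathcal O_k$ to minimize the left side of (13). A measurable choice exists because this expression is continuous on the compact set $\mathcal O_k$. Denote the row blocks of $O_k$ by $O_{k,0},\dots,O_{k,L-1}$, extended by zero outside $I_k$, and put $\Gamma_k=O_{k,0}$. Markov's inequality and (11)–(13) give
$$
a_{k+j}-O_{k,j}w\approx0,\qquad 0\le j<L.
\tag{14}
$$

A Gaussian vector $Z$ with covariance $\Delta\Delta'$ and any mean satisfies
$$
\mathbb E[1\wedge|Z|]\ge\tfrac14(1\wedge\|\Delta\|),
\tag{15}
$$
because $|Z|\ge\|\Delta\|/2$ with probability at least $1/2$.

By (14), $(O_{k,j}-\Gamma_{k+j})w\approx0$. Condition on $X_{k+j}$, which determines both matrices. By (15), the restriction of $O_{k,j}-\Gamma_{k+j}$ to times after $k+j-L$ is $\approx0$. The rows of both matrices are unit vectors, and those of $\Gamma_{k+j}$ are supported at these times. Hence $O_{k,j}-\Gamma_{k+j}\approx0$. Since $O_k$ has orthonormal rows,
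$$
\Gamma_k\Gamma_{k+j}'\approx0,\qquad1\le j<L.
\tag{16}
$$

For each integer $K$, we can therefore find a strategy, a time $k$ and a sample point at which
$$\|\Gamma_{k+t}\Gamma_{k+t+j}'\|<1/K\qquad\text{for all }|t|\le K,\ 1\le j<L.$$
Shift $k$ to zero and take a diagonal subsequence. The limit consists of mutually orthogonal $\nu$-dimensional subspaces of the spaces $\mathcal E_t$. By Lemma 1(a), their preimages under $b_t$ solve (3). Together with part A, this proves (ii).

For (iii), suppose the strategies are linear with asymptotic period $\tau$. Let $C_k$ be the coefficient of $w_{k-L+1},\dots,w_k$ in $a_k$. Then $a_k-C_kw$ is a function of $X_k$, so (14) and (15) give $C_k-\Gamma_k\approx0$.

For each strategy, the matrices $C_k$ approach a $\tau$-periodic sequence. Each residue class has density $1/\tau$. The periodic limit is thus within $o(1)$ of orthonormal frames in $\mathcal E_k$, and satisfies (16) up to $o(1)$ at every $k$. A subsequential limit over the strategies gives a solution of period $\tau$. Part A gives the converse. ∎

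## Appendix B: Proof of Theorem 3

### A. The construction

Take a 3-SAT formula with three distinct variables in each clause. Let $\mathbb R^n$ have one standard basis vector $e_o$ for each literal occurrence $o$, and two vectors $e_{x,0},e_{x,1}$ for each variable $x$. By padding, we may assume that $n$ exceeds any fixed constant.

Associate with a clause the span of its three vectors $e_o$. Associate with a variable $x$ the span of
$$
b_{x,\sigma}=e_{x,\sigma}+\sum_{o\text{ falsified by }x=\sigma}e_o,\qquad\sigma\in\{0,1\}.
$$
List these subspaces as $\mathcal E_1,\dots,\mathcal E_K$, with the clauses first. The matrix of their spanning vectors is $I+C$, where $C^2=0$ and $\|C\|\le\sqrt n$. Thus $\mathbb R^n$ is their direct sum. The projection onto any partial sum along the remaining summands has norm at most $4n$.

If the formula is satisfiable, there are orthonormal vectors $g_i\in\mathcal E_i$. Take a true literal in each clause, and the normalized $b_{x,\sigma}$ for the assigned value of each variable.

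If it is unsatisfiable, any vectors $g_i\in\mathcal E_i$ with $|g_i|\ge1/2$ satisfy
$$
\max_{i\ne j}|g_i'g_j|\ge\frac1{4\sqrt{3n}}.
\tag{17}
$$
To see this, give each variable a value $\sigma$ whose coefficient has modulus at least $1/(2\sqrt n)$. Some clause is false. One of its coordinates has modulus at least $1/(2\sqrt3)$. The inner product with the corresponding variable vector is the product of these two coefficients.

In this appendix, put
$$\mathcal R_i=\mathcal E_1+\dots+\mathcal E_i,\qquad \mathcal Z_i=(\mathcal E_{i+1}+\dots+\mathcal E_K)^\perp,$$
and let $\Pi_i$ project onto $\mathcal Z_i\ominus\mathcal Z_{i-1}$. Each $\mathcal R_i$ is a coordinate subspace. Set $s=n^{-12}$ and $t=1/(1+s)$.

The plant has horizon $N=2K$ and dimension $m=3n$. Its state holds a constant source $\xi\sim N(0,2I_n)$, a store for $n$ scalar inputs, and an error $\varepsilon$. The last two start at zero.

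- At time $i\in\{1,\dots,K\}$, C1 measures the new coordinates of $\xi$ in $\mathcal R_i$, with noise variance 2, and stores one slow scalar input.
- At time $K$, C1 also stores $n-K$ fast scalar inputs.
- At time $K+i$, C2 measures slow input $i$ with noise variance 1. At time $K+1$, it also measures the fast inputs with noise variance 1.
- The error obeys $\varepsilon_{k+1}=2\Pi_{k-K}\xi-u_k^2$, where $\Pi_i=0$ for $i\le0$.

Use the weights (5), except that $R^1=t^2I$. Unused inputs are best set to zero. Unused measurements are independent noise, and can be fixed at values that do not increase the cost.

Let $W$ be half the measured source, $u=u(W)$ the stored inputs, $Y$ their measurements, and $\hat W=\sum_i\Pi_iu^2_{K+i}$. As in Lemma 2,
$$
J_N\ge3n+t^2\mathbb E|u|^2+\mathbb E|W-\hat W|^2,
$$
with equality when each $u_k^2$ lies in the range of $\Pi_{k-K}$. Put $c=3n+n(2t-t^2)\le4n$.

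If the formula is satisfiable, complete $g_1,\dots,g_K$ to the rows of an orthogonal matrix $O$. Use $u=\sqrt s\,OW$ and $\hat W=t\sqrt s\,O'Y$. This strategy is causal because $g_i\in\mathcal R_i\cap\mathcal Z_{i-1}^\perp$. It is linear, uses no sharing, and has cost $c$.

### B. The gap

We show that any strategy with $J_N\le c+s^4$ implies satisfiability. All implied constants below are absolute.

Let $\mathbb P$ be the law of $(W,Y)$. Under a second law $\mathbb Q$, let $Y\sim N(0,(1+s)I)$ and $W=\hat W(Y)+e$, with an independent $e\sim N(0,tI)$. Direct calculation gives
$$
D(\mathbb P\|\mathbb Q)=\frac t2\big(\mathbb E|u|^2+n\big)+\frac1{2t}\mathbb E|W-\hat W|^2-n\le\frac{J_N-c}{2t}\le s^4.
$$
By Pinsker's inequality, the total variation distance is at most $s^2$.

Compare the characteristic functions of $Y$ at frequencies of norm at most 4. At these frequencies, the characteristic function of $u$ is within $O(s^2)$ of that of $N(0,sI)$. Hence $F_i=\sin(u_i)/\sqrt s$ satisfies
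$$
\mathbb EF_i^4=O(1),\qquad\mathbb E[F_iF_j]=\mathbf 1_{i=j}+O(s).
\tag{18}
$$

Comparing the characteristic functions of $W$ gives $1-\mathbb E_{\mathbb Q}\cos(\lambda\hat W_j)=O(s)$ for $0\le\lambda\le1$. Integrate over $\lambda$ and sum over $j$ to obtain
$$
\mathbb E_{\mathbb Q}[1\wedge|\hat W|^2]=O(ns).
\tag{19}
$$

Let $\varphi_t$ be the density of $N(0,tI)$, and put $\varphi=\varphi_1$. Under $\mathbb P$ and $\mathbb Q$, the signed measure $\mathbb E[\sin Y_i;\,W\in dw]$ has the densities
$$
\exp(-\tfrac12)\sqrt s\,F_i(w)\varphi(w)\qquad\text{and}\qquad\mathbb E_{\mathbb Q}[\sin Y_i\;\varphi_t(w-\hat W)],
$$
respectively. Their $L^1$ distance is $O(s^2)$. We also have $\mathbb E_{\mathbb Q}\sin Y_i=0$ and $\|\varphi_t-\varphi\|_1=O(ns)$. A one-dimensional Taylor expansion in the direction of $x$ gives
$$
\int\big|\varphi(w-x)-(1+\mathbf 1_{|x|\le1}\,x'w)\varphi(w)\big|\,dw=O(1\wedge|x|^2).
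$$
Together with (19), these estimates give vectors $g_i$ such that
$$\mathbb E|F_i-g_i'W|=O(n\sqrt s).$$
In particular, $|g_i|=O(1)$. By (18) and the inequality $\|Z\|_2\le\|Z\|_1^{1/3}\|Z\|_4^{2/3}$,
$$
\|F_i-g_i'W\|_2=O(\eta),\qquad g_i'g_j=\mathbf 1_{i=j}+O(\eta),
\tag{20}
$$
where $\eta=(n\sqrt s)^{1/3}=n^{-5/3}$.

For a slow input $i$, the function $F_i$ depends only on the coordinates in $\mathcal R_i$. By (20), $g_i$ is within $O(\eta)$ of $\mathcal R_i$.

Next let $\theta\in\mathcal Z_{i-1}$ be a unit vector. The estimate $\theta'\hat W$ is made before $Y_i$ arrives, so $\theta'W$ and $Y_i$ are independent under $\mathbb Q$. It follows that $\mathbb E_{\mathbb P}[F_i\operatorname{sgn}(\theta'W)]=O(s^{3/2})$. By (20), $\theta'g_i=O(\eta)$. Thus $g_i$ is also within $O(\eta)$ of $\mathcal E_i+\dots+\mathcal E_K$.

The bound on the projections now places $g_i$ within $O(n\eta)=O(n^{-2/3})$ of $\mathcal E_i$. We obtain vectors in the $\mathcal E_i$ with norms $1+o(1)$ and mutual inner products $O(n^{-2/3})$. For large $n$ they violate (17), so the formula is satisfiable.

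Consequently $J_N^*\le c$ for satisfiable formulas, while $J_N^*\ge c+n^{-48}$ for unsatisfiable ones. Since $c\le4n$ and $m=3n$, an approximation within a factor $1+m^{-50}$ distinguishes the two cases. ∎
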